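\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}

\title{Can gradient averaging go beyond $\bigO(1/k^2)$?\\
Optimal rates from pairwise independent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a stochastic gradient method can converge if it keeps only the iterate and one average of gradients. The objective is strongly convex and the sample gradients are Lipschitz. Xu and Luo claimed the rate $\bigO(1/k^2)$ for independent samples under a variance dominant condition. We show that this claim is false, and that a stronger conclusion holds for pairwise independent samples generated by a random rotation. Let $c_i$ be the size of the $i$th largest Fourier coefficient of the gradient noise at the minimizer. Their iteration then has the rate $o(1/k)$ in probability on every problem, $\bigO(1/k^{2a})$ in probability if $c_i=\bigO(i^{-a})$ with $1/2<a<2$, and $\bigO(1/k^4)$ almost surely if $\sum_i\sqrt{c_i}<\infty$. A safeguarded variant with the same two vectors attains $\bigO(1/k^{2a})$ in expectation for any $a>1/2$, with a constant independent of the dimension. No algorithm has a better order. Nothing is assumed about where the large coefficients lie, and on such classes no linear method beats $1/k$ in worst-case expectation, whatever quasi-Monte Carlo points it uses.
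\end{abstract}

\section{Introduction}

The question studied here is how far a gradient averaging strategy can raise the order of convergence of stochastic gradient (SG) methods, and which property of the problem determines that order. The problem is to find
\begin{equation*}
  x_*=\arg\min_{x\in\R^d}F(x),\qquad F(x)=\int_\Xi f(x,\xi)\ud P(\xi),
\end{equation*}
from unbiased estimates $g(x,\xi)$ of $\nabla F(x)$. We write $F_*=F(x_*)$, and all rates refer to $F(x_k)-F_*$. The SG iteration of \citet{RM51},
\begin{equation}\label{eq:SG}
  x_{k+1}=x_k-\alpha_kg(x_k,\xi_k),
\end{equation}
has the rate $\bigO(1/k)$ on smooth strongly convex objectives. \citet{XL20} proposed the iteration
\begin{equation}\label{eq:GA}
  x_{k+1}=x_k-\frac{\alpha_k}{W_k}\sum_{j=1}^kj^pg(x_j,\xi_j),
  \qquad W_k=\sum_{j=1}^kj^p,\quad p>0.
\end{equation}
Their final theorem states that \eqref{eq:GA}, with independent samples, has the rate $\bigO(1/k^2)$ in probability whenever the iterates satisfy a variance dominant condition.

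That theorem is false (Proposition~\ref{prop:false}). With independent samples and nonzero noise at $x_*$, almost no trajectory of \eqref{eq:GA} has even the rate $o(1/k)$ (Theorem~\ref{thm:limits}). An improvement must therefore change the hypotheses. We drop the condition on the iterates, assume that the sample gradients are Lipschitz, and draw samples that have law $P$ but are only \emph{pairwise} independent. This is possible when $\xi$ is simulated from uniform random numbers. It is not possible for an external stream of independent data.

Our main contribution is to show that the rate is then controlled by the sizes $c_1\geqslant c_2\geqslant\cdots$ of the Fourier coefficients of the noise at the single point $x_*$, regardless of their frequencies.
\begin{itemize}
\item The iteration \eqref{eq:GA} has the rate $o(1/k)$ in probability on every problem. It has the rate $\bigO(1/k^{2a})$ in probability if $c_i=\bigO(i^{-a})$ with $1/2<a<2$, and $\bigO(1/k^4)$ almost surely if $\sum_i\sqrt{c_i}<\infty$ (Theorem~\ref{thm:main1}). One choice of parameters gives all these rates. With the same samples and stepsizes, SG cannot reach $o(1/k^2)$.
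\item A safeguarded strategy, which also keeps two vectors, has the rate $\bigO(1/k^{2a})$ \emph{in expectation} for any prescribed $a>1/2$ if $c_i=\bigO(i^{-a})$. The constant does not depend on the dimension of $x$ or of $\xi$ (Theorem~\ref{thm:main2}).
\item The exponent $2a$ is optimal among all randomized algorithms (Theorem~\ref{thm:lower}). On the same classes, every linear method has worst-case expected error at least of order $1/k$, however it places its samples (Theorem~\ref{thm:linear}).
\end{itemize}

\subsection{Related Work}

We describe the closest results and the sources of the tools that we use.

\textbf{Independent Samples.} In this model the order $1/k$ is minimax optimal \citep{NY83}. Iterate averaging \citep{PJ92} and recursive gradient averaging \citep{LMWJ22} attain the best leading constant. Momentum methods with polynomial memory were studied by \citet{GPS18} and \citet{OKL19}.

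\textbf{Quasi-Stochastic Approximation.} Low-discrepancy samples improve SG to about $1/k^2$ \citep{LP12,LMD22}. The work closest to Theorem~\ref{thm:main1} is that of \citet{LM22}, who obtain the squared error $\bigO(T^{-4+\delta})$, for any $\delta>0$, from quasi-periodic signals and iterate averaging. They treat general root finding in continuous time, with an analytic probing signal and a mean field whose Jacobian is Lipschitz. For strongly convex minimization we remove the loss $\delta$, work in discrete time, and need neither a Hessian nor smoothness in $\xi$. Theorem~\ref{thm:main2} passes the order four altogether. For finite sums, \citet{SW25} showed that momentum combined with a symmetric ordering reduces the mean squared bias from second to fourth order in the stepsize.

\textbf{Growing Batches.} Gradient descent with geometrically growing batches inherits the mean squared error rate of its gradient estimator \citep{FS12,PGGH18}, and randomized quasi-Monte Carlo batches have been used to reduce that error \citep{BWM18,LO21}. On classes of prescribed smoothness, this route and a suitable quadrature rule already give high orders. Our second algorithm borrows the growing batches. Its rate cannot be obtained by reducing the variance of a linear rule, because on our classes no such reduction is possible (Theorem~\ref{thm:linear}).

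\textbf{Numerical Integration.} Smoothly weighted averages along a rotation go back to \citet{H61}; see also \citet{SM82}. Random rotations as a source of pairwise independent samples are due to \citet{ST00}. The use of a random dilation and a window to separate frequencies is familiar from sparse Fourier transforms \citep{HIKP12}. Randomized lattice rules and median rules attain dimension-independent rates in weighted smoothness classes \citep{KKNU19,GK24,P25}, and \citet{DGS24} obtain the randomized error $\bigO(1/k)$ in logarithmically weighted subspaces of the Wiener algebra. Our bounds put no weight on the frequencies. Our safeguard is a form of clipping that does the work of the median trick without storing several estimates.

\textbf{Sample-Path Analysis.} Relating the rate of a stochastic approximation to averages of its noise follows the approach of \citet{CWK99}. Our Lyapunov function is of the kind used for the heavy ball equation by \citet{ADR22}. Theorem~\ref{thm:lower} adapts the bump construction of \citet{B59}.

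\subsection{Paper Organization}

Section~\ref{s:ass} states the assumptions and defines the quantity that controls the rates. Section~\ref{s:alg} gives the two algorithms and a tail bound for weighted averages of the noise. Section~\ref{s:conv} proves the convergence rates and their sharpness, and Section~\ref{s:concl} concludes.

\section{Assumptions}\label{s:ass}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\langle t\rangle$ is the distance from $t\in\R$ to $\Z$, and $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$. The letters $C$ and $c$ denote positive deterministic constants that may change from line to line.

\subsection{Assumption on the objective}

\begin{assumption}\label{A1}
The function $F$ is $l$-strongly convex and $\nabla F$ is $L$-Lipschitz, where $0<l\leqslant L$.
\end{assumption}

We use the standard consequences
\begin{equation}\label{eq:basic}
  l^2\|x-x_*\|^2\leqslant2l\big(F(x)-F_*\big)\leqslant\|\nabla F(x)\|^2
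  \leqslant2L\big(F(x)-F_*\big)\leqslant L^2\|x-x_*\|^2 .
\end{equation}

\subsection{Assumption on the stochastic gradient}

\begin{assumption}\label{A2}
The map $g$ is measurable, $\E g(x,\xi)=\nabla F(x)$ for all $x$, and $M:=\E\|g(x_*,\xi)\|^2<\infty$. Moreover,
\begin{equation*}
  \|g(x,\xi)-g(x',\xi)\|\leqslant\Lambda(\xi)\|x-x'\|
  \quad\text{for all }x,x',\qquad\text{where }\E\Lambda(\xi)^2\leqslant L^2 .
\end{equation*}
\end{assumption}

Using the same $L$ in both assumptions loses nothing, since $L$ may be enlarged. The two assumptions imply the variance limit of \citet{XL20}. The Lipschitz condition on $g$ is not among their hypotheses.

\subsection{Assumption on the samples}

\begin{assumption}\label{A3}
The algorithm has access to a measurable map $\Psi$ from $\T^q=\R^q/\Z^q$ to $\Xi$ such that $\Psi(t)$ has law $P$ when $t$ is uniform.
\end{assumption}

Such a map exists for every Borel distribution on a Euclidean space, and no continuity is required of it. A \emph{Weyl sequence} is a sequence
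\begin{equation*}
  \xi_j=\Psi(\omega+j\theta),\quad j\geqslant1,\qquad
  \text{with $\omega,\theta$ independent and uniform on $\T^q$.}
\end{equation*}
Given $\theta$, each $\xi_j$ has law $P$. For $j\neq k$ the pair $(\omega+j\theta,(k-j)\theta)$ is uniform on $\T^q\times\T^q$, so $\xi_j$ and $\xi_k$ are independent.

The noise at the minimizer is the function $h(t)=g(x_*,\Psi(t))$. Let $\hat h(n)\in\mathbb{C}^d$, $n\in\Z^q$, be its Fourier coefficients; note that $\hat h(0)=0$. Let $c_1\geqslant c_2\geqslant\cdots$ be the nonzero numbers $\|\hat h(n)\|$ in decreasing order, followed by zeros if there are finitely many. Then $\sum_ic_i^2=M$. For an integer $m\geqslant2$ and a real $N\geqslant1$, define
\begin{equation}\label{eq:tau}
  \psi_m(u)=\min\big(u^2,u^{1/m}\big),\qquad
  \tau_m(N)=N^{-m}+\inf\Big\{t>0:\sum_i\psi_m(c_i/t)\leqslant N\Big\}.
\end{equation}
In particular, $\sum_i\psi_m(c_i/\tau_m(N))\leqslant N$. Our error bounds will be multiples of $\tau_m(k)^2$.

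\begin{lemma}\label{lem:tau}
The function $\tau_m$ has the following properties.
\begin{enumerate}
\item[(a)] If $1\leqslant N'\leqslant N$, then $\tau_m(N)\leqslant\tau_m(N')\leqslant(N/N')^m\tau_m(N)$.
\item[(b)] $\tau_m(N)=o(N^{-1/2})$ as $N\to\infty$.
\item[(c)] If $c_i\leqslant Ai^{-a}$ for all $i$, with $1/2<a<m$, then $\tau_m(N)\leqslant(1+CA)N^{-a}$, where $C$ depends only on $a$ and $m$.
\item[(d)] If $\sum_ic_i^{1/a}\leqslant A^{1/a}$, with $1/2\leqslant a\leqslant m$, then $\tau_m(N)\leqslant(1+A)N^{-a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition and the inequality
\begin{equation}\label{eq:scale}
  \psi_m(u/\rho)\leqslant\rho^{-1/m}\psi_m(u)\qquad(\rho\geqslant1),
\end{equation}
used with $\rho=(N/N')^m$. For (b), fix $\eta>0$ and put $t=\eta N^{-1/2}$. Then
\begin{equation*}
  \frac1N\sum_i\psi_m(c_i/t)
  =\sum_i\min\Big(\frac{c_i^2}{\eta^2},\,N^{\frac1{2m}-1}\Big(\frac{c_i}\eta\Big)^{1/m}\Big),
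\end{equation*}
which tends to zero by dominated convergence. For (c), put $t=AK^{-a}$ with $K>0$. Since $\psi_m$ is increasing,
\begin{equation*}
  \sum_i\psi_m(c_i/t)\leqslant\int_0^\infty\psi_m\big((K/u)^a\big)\ud u
  =K\Big(\frac m{m-a}+\frac1{2a-1}\Big),
\end{equation*}
and we choose $K$ to make the right side equal to $N$. Part (d) follows from $\psi_m(u)\leqslant u^{1/a}$.
\end{proof}

\begin{remark}\label{rem:examples}
The exponent $a=1$, which corresponds to the rate $\bigO(1/k^2)$, is available for any $q$ if the Fourier series of $h$ converges absolutely. It is also available if $q=1$ and $h$ has bounded variation. For Sobolev smoothness $\beta>0$ we have
\begin{equation}\label{eq:sobolev}
  \sum_n\|n\|^{2\beta}\|\hat h(n)\|^2\leqslant A^2
  \quad\Longrightarrow\quad c_i\leqslant C(\beta,q)\,A\,i^{-\beta/q-1/2},
\end{equation}
because at least half of any $i$ distinct nonzero frequencies satisfy $\|n\|\geqslant c\,i^{1/q}$. Smoothness is not necessary, however. The function $\sum_i2^{-i}\cos(2\pi n_it)$ admits every exponent $a$, and it lies in no Sobolev space of positive order if the integers $n_i$ grow fast enough.
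\end{remark}

\section{Algorithms}\label{s:alg}

\subsection{Methods}

Algorithm~\ref{alg:1} is the iteration \eqref{eq:GA} run on one Weyl sequence.

\begin{algorithm}[ht]
\caption{Gradient averaging with Weyl samples}\label{alg:1}
\begin{algorithmic}[1]
\STATE Choose $x_1$, set $v=0$, and draw $\omega,\theta$.
\FOR{$k=1,2,\ldots$}
\STATE Set $\xi_k=\Psi(\omega+k\theta)$ and $v\leftarrow v+(k^p/W_k)\big(g(x_k,\xi_k)-v\big)$.
\STATE Set $x_{k+1}=x_k-\alpha_kv$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A weighted average along a Weyl sequence is very accurate for most $\theta$, but rare values of $\theta$ dominate its variance. Algorithm~\ref{alg:2} limits their effect. At each stage it computes several independent averages, one after another in the same vector. It then moves along the last average, with a length given by the shortest one. Its weights come from
\begin{equation*}
  \varphi_m(t)=\big(t(1-t)\big)^{m-1},\qquad0\leqslant t\leqslant1 .
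\end{equation*}

\begin{algorithm}[ht]
\caption{Safeguarded gradient averaging of order $m\geqslant2$}\label{alg:2}
\begin{algorithmic}[1]
\STATE Choose $X_0$.
\FOR{$i=0,1,\ldots$}
\STATE Set $\mu=\infty$.
\FOR{$\nu=1,\ldots,2m+1$}
\STATE Draw a new, independent Weyl sequence $\{\xi_j\}$.
\STATE Accumulate $v=\sum_{j=1}^{N_i}\varphi_m(j/N_i)\,g(X_i,\xi_j)\big/\sum_{j=1}^{N_i}\varphi_m(j/N_i)$.
\STATE Set $\mu\leftarrow\min(\mu,\|v\|)$.
\ENDFOR
\STATE Set $X_{i+1}=X_i-\mu v/(L\|v\|)$, or $X_{i+1}=X_i$ if $v=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For Algorithm~\ref{alg:2}, $x_k$ denotes the latest point $X_i$ available after $k$ evaluations of $g$. Thus $k$ counts single sample gradients in both methods. Each method keeps two vectors in $\R^d$, a few scalars, and the state $(\omega,\theta)$ of the sample generator.

\subsection{Stepsize Policy}

For \eqref{eq:GA} we use the stepsizes
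\begin{equation}\label{eq:step}
  \alpha_k=\frac s{k+\sigma},\quad s>0,\ \sigma\geqslant0,
  \qquad\text{and we write}\qquad r=p+1,\quad\lambda=\min\Big(sl,\frac{2r}3\Big).
\end{equation}
The main theorem needs $\lambda>4$, that is, $s>4/l$ and $p>5$. This includes the choice $s>4/l$, $p=20$ of \citet{XL20}. We need no upper bound on $\alpha_1$. For Algorithm~\ref{alg:2} we take
\begin{equation}\label{eq:batch}
  N_i=\lceil2\gamma^i\rceil,\qquad\gamma=1+\frac l{8mL}.
\end{equation}

\subsection{Weighted Averages of the Noise}

Both analyses rest on the next lemma. A \emph{window of order $m$} is a continuous function on $\R$ that vanishes outside $(0,1)$ and whose $m$th distributional derivative is a finite signed measure. After extension by zero, $\varphi_m$ is a window of order $m$, and $t^p(1-t)$ is a window of order $2$ when $p\geqslant1$.

\begin{lemma}\label{lem:window}
Let $\varphi$ be a window of order $m\geqslant2$, let $\{\xi_j\}$ be a Weyl sequence, and for $N\in\mathbb{N}$ put
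\begin{equation*}
  S_N=\frac1N\sum_{j=1}^N\varphi\Big(\frac jN\Big)g(x_*,\xi_j),\qquad
  Q_N=\sum_{n\neq0}\frac{\|\hat h(n)\|^2}{(1+N\langle n\tr\theta\rangle)^{2m}}.
\end{equation*}
There is a constant $C$, depending only on $\varphi$ and $m$, such that for all $t\in\R$ and $\rho>0$,
\begin{gather}
  \Big|\frac1N\sum_{j=1}^N\varphi(j/N)\ee(jt)\Big|\leqslant C(1+N\langle t\rangle)^{-m},
  \qquad\E\big[\|S_N\|^2\mid\theta\big]\leqslant CQ_N,\label{eq:win1}\\
  \Prob\big(\sqrt{Q_N}>\rho\tau_m(N)\big)\leqslant4\rho^{-1/m},
  \qquad\Prob\big(\|S_N\|>\rho\tau_m(N)\big)\leqslant C\rho^{-1/m}.\label{eq:win2}
\end{gather}
\end{lemma}
\begin{proof}
The $m$th backward difference of $\varphi$ with step $1/N$ is the convolution of the measure $\varphi^{(m)}$ with the $m$-fold convolution of the indicator of $[0,1/N]$. The latter function is continuous, is at most $N^{1-m}$, and is supported on an interval of length $m/N$. Hence the $m$th differences of the sequence $\{\varphi(j/N)\}_{j\in\Z}$ have absolute sum at most $CN^{1-m}$. Multiplying $\sum_j\varphi(j/N)\ee(jt)$ by $(1-\ee(t))^m$ replaces its coefficients by these differences, and $|1-\ee(t)|\geqslant4\langle t\rangle$. So the normalized sum is at most $C(N\langle t\rangle)^{-m}$. It is also at most $\sup|\varphi|$, which proves the first bound in \eqref{eq:win1}. The second follows by Parseval's identity in the variable $\omega$.

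For $n\neq0$, the variable $\langle n\tr\theta\rangle$ is uniform on $[0,1/2]$. Therefore, for $u\geqslant0$,
\begin{equation*}
  \E\min\Big(1,\frac{u^2}{(1+N\langle n\tr\theta\rangle)^{2m}}\Big)
  \leqslant\frac2N\int_0^\infty\min\Big(1,\frac{u^2}{(1+t)^{2m}}\Big)\ud t
  \leqslant\frac4N\psi_m(u),
\end{equation*}
since the integral is at most $u^2$ and at most $\int_0^\infty\min(1,u^2t^{-2m})\ud t\leqslant2u^{1/m}$. Write $\tau=\tau_m(N)$. We may assume $\rho\geqslant1$. The function $\min(1,\cdot)$ is subadditive, so \eqref{eq:scale} and \eqref{eq:tau} give
\begin{equation*}
  \E\min\Big(1,\frac{Q_N}{\rho^2\tau^2}\Big)
  \leqslant\frac4N\sum_i\psi_m\Big(\frac{c_i}{\rho\tau}\Big)\leqslant4\rho^{-1/m}.
\end{equation*}
This implies the first bound in \eqref{eq:win2}. It also implies the second, because Markov's inequality gives $\Prob(\|S_N\|>\rho\tau\mid\theta)\leqslant\min(1,CQ_N/(\rho\tau)^2)$.
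\end{proof}

\section{Convergence Results}\label{s:conv}

Assumptions~\ref{A1} and~\ref{A2} are in force throughout this section. In the analysis of \eqref{eq:GA} the stepsizes are given by \eqref{eq:step}, and we translate coordinates so that $x_*=0$. We put
\begin{gather*}
  \eps_k=g(0,\xi_k),\qquad G(x,\xi)=g(x,\xi)-g(0,\xi),\qquad\Lambda_k=1+\Lambda(\xi_k),\\
  y_k=\frac1k\sum_{j=1}^k\Big(\frac jk\Big)^p\Big(1-\frac jk\Big)\eps_j,\qquad
  Y_k=\|y_k\|+\|y_{k+1}\|.
\end{gather*}
Then $y_1=0$ and
\begin{equation}\label{eq:ydiff}
  (k+1)^{r+1}y_{k+1}-k^{r+1}y_k=\sum_{j=1}^kj^p\eps_j .
\end{equation}
We will show that $x_k$ is about as small as $y_k$. The weights in $y_k$ vanish at both ends of the run, which is what allows the order $m=2$ in Lemma~\ref{lem:window}.

\subsection{Lyapunov Framework}

A change of variables removes the noise $\eps_k$ from the recursion.

\begin{lemma}\label{lem:change}
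For the iteration \eqref{eq:GA} with any samples, define $z_k=(u_k,w_k)$ and $\Phi$ by
\begin{equation*}
  u_k=x_k+sr\,y_k,\qquad w_k=-\frac{sr}{k^r}\sum_{j<k}j^pG(x_j,\xi_j),\qquad
  \Phi\big((u,w),\xi\big)=\big(w,\,-rw-srG(u,\xi)\big).
\end{equation*}
Then $z_1=(x_1,0)$ and, with $C$ depending only on $p,s,\sigma$,
\begin{equation}\label{eq:rec}
  z_{k+1}=z_k+\frac1k\Phi(z_k,\xi_k)+R_k,\qquad
  \|R_k\|\leqslant C\Lambda_k\Big(\frac{\|z_k\|}{k^2}+\frac{Y_k}k\Big).
\end{equation}
\end{lemma}
\begin{proof}
By definition,
\begin{equation*}
  w_{k+1}=\Big(\frac k{k+1}\Big)^rw_k-\frac{sr\,k^p}{(k+1)^r}G(x_k,\xi_k).
\end{equation*}
The two coefficients are $1-r/k+\bigO(k^{-2})$ and $sr/k+\bigO(k^{-2})$. Also $\|G(u_k,\xi_k)\|\leqslant\Lambda_k\|u_k\|$ and $\|G(x_k,\xi_k)-G(u_k,\xi_k)\|\leqslant sr\Lambda_kY_k$. This proves the second component of \eqref{eq:rec}, and shows that $\|w_{k+1}-w_k\|\leqslant C\Lambda_k(\|z_k\|+Y_k)/k$.

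Since $k^r\leqslant rW_k\leqslant(k+1)^r$, we have $\alpha_k/W_k=sr\,k^{-r-1}(1+\bigO(1/k))$. Inserting $g(x_j,\xi_j)=\eps_j+G(x_j,\xi_j)$ and \eqref{eq:ydiff} into \eqref{eq:GA} gives
\begin{equation*}
  x_{k+1}=x_k-sr(y_{k+1}-y_k)+\bigO(Y_k/k)+\big(k^{-1}+\bigO(k^{-2})\big)w_{k+1}.
\end{equation*}
Replacing $w_{k+1}$ by $w_k$ with the bound above proves the first component.
\end{proof}

The mean of $\Phi$ is the heavy ball field $\bar\Phi(u,w)=(w,-rw-sr\nabla F(u))$. It contracts at a rate that does not involve $L$.

\begin{lemma}\label{lem:lyap}
There is a Lipschitz function $U$ on $\R^{2d}$ such that, for all $z$ and $\eta>0$,
\begin{equation*}
  c\|z\|\leqslant U(z)\leqslant C\|z\|,\qquad
  U\big(z+\eta\bar\Phi(z)\big)\leqslant\Big(1-\frac{\lambda\eta}2+C\eta^2\Big)U(z).
\end{equation*}
All constants depend only on $l,L,p,s$.
\end{lemma}
\begin{proof}
Let
\begin{equation*}
  V(u,w)=sr\big(F(u)-F_*\big)+\frac12\|w\|^2+\lambda u\tr w+\frac{\lambda(r-\lambda)}2\|u\|^2 .
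\end{equation*}
By \eqref{eq:basic} and $sl\geqslant\lambda$, we have $V\geqslant\frac12\|w+\lambda u\|^2+\lambda(r-\lambda)\|u\|^2$. Hence $c\|z\|^2\leqslant V(z)\leqslant C\|z\|^2$. The gradient of $V$ is Lipschitz and vanishes at $0$. So $U=\sqrt V$ has a bounded gradient away from $0$ and is Lipschitz. Direct computation gives
\begin{equation*}
  \nabla V\tr\bar\Phi=-(r-\lambda)\|w\|^2-\lambda^2u\tr w-\lambda sr\,u\tr\nabla F(u).
\end{equation*}
Strong convexity gives $u\tr\nabla F(u)\geqslant F(u)-F_*+\frac l2\|u\|^2$, and therefore
\begin{equation*}
  \nabla V\tr\bar\Phi+\lambda V\leqslant
  -\Big(r-\frac{3\lambda}2\Big)\|w\|^2-\frac\lambda2\big(srl-\lambda(r-\lambda)\big)\|u\|^2\leqslant0 .
\end{equation*}
Since $\|\bar\Phi(z)\|\leqslant C\|z\|$, it follows that $V(z+\eta\bar\Phi(z))\leqslant(1-\lambda\eta+C\eta^2)V(z)$. Take square roots and use $\sqrt{1+t}\leqslant1+t/2$.
\end{proof}

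\subsection{Variance Analysis}

With dependent samples, $\xi_k$ is not independent of $x_k$, so we cannot replace $\Phi$ by $\bar\Phi$ through conditioning. We do so over blocks of iterations, uniformly in the state. Fix $\eta\in(0,1]$ and put
\begin{equation*}
  k_i=\lceil e^{i\eta}\rceil,\qquad I_i=\{j:k_i\leqslant j<k_{i+1}\},\qquad
  \eta_i=\sum_{j\in I_i}\frac1j ,
\end{equation*}
so that $\eta_i\to\eta$. Call block $i$ \emph{regular} if
\begin{gather}
  \sum_{j\in I_i}\frac{\Lambda_j}j\leqslant(2+L)\eta,\label{eq:R1}\\
  \Big\|\sum_{j\in I_i}\frac{G(u,\xi_j)-\nabla F(u)}j\Big\|\leqslant\eta^2\|u\|
  \qquad\text{whenever }e^{-i^2}\leqslant\|u\|\leqslant e^{i^2}.\label{eq:R2}
\end{gather}

\begin{lemma}\label{lem:regular}
If the samples are pairwise independent with law $P$, then block $i\geqslant1$ fails to be regular with probability at most $Ci^2e^{-i\eta}$, where $C$ depends only on $d,L,\eta$.
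\end{lemma}
\begin{proof}
It suffices to consider $i$ so large that $(1+L)\eta_i\leqslant(\frac32+L)\eta$; then $\eta_i\leqslant2\eta$. Note that $\sum_{j\in I_i}j^{-2}\leqslant2e^{-i\eta}$. The sum in \eqref{eq:R1} has mean at most $(1+L)\eta_i$ and variance at most $2L^2e^{-i\eta}$. By Chebyshev's inequality, \eqref{eq:R1} fails with probability at most $Ce^{-i\eta}$.

Let $S(u)$ be the sum in \eqref{eq:R2}. The range of $u$ is a union of $2i^2$ dilates of the shell $1\leqslant\|u\|\leqslant e$. It therefore contains a fixed set of at most $Ci^2$ points such that every $u$ in the range is within $\eta\|u\|/(4+6L)$ of one of them. At each such point $u'$, pairwise independence gives $\E\|S(u')\|^2\leqslant2L^2e^{-i\eta}\|u'\|^2$. So, outside an event of probability $Ci^2e^{-i\eta}$, \eqref{eq:R1} holds and $\|S(u')\|\leqslant\eta^2\|u'\|/4$ at all these points. Under \eqref{eq:R1}, $S$ is Lipschitz with constant $(2+3L)\eta$. The point $u'$ assigned to $u$ has $\|u'\|\leqslant2\|u\|$, so $\|S(u)\|\leqslant\eta^2\|u\|/2+\eta^2\|u\|/2$.
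\end{proof}

\subsection{Behavior of the Iterations}

We can now bound $x_k$ in terms of the noise averages $y_j$.

\begin{theorem}\label{thm:compare}
Let the samples in \eqref{eq:GA} be pairwise independent with law $P$, and let $0<b<\lambda/2$ and $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:compare}
  \|x_k\|\leqslant sr\|y_k\|+\frac C{k^b}\Big(1+\sum_{j<k}j^{b-1}\Lambda_jY_j\Big)
  \qquad\text{for all }k\geqslant1 .
\end{equation}
Here $C$ depends only on $\delta,b,d,l,L,p,s,\sigma$ and on upper bounds for $M$ and $\|x_1-x_*\|$.
\end{theorem}
\begin{proof}
By \eqref{eq:rec}, $\|z_{j+1}-z_j\|\leqslant C(\Lambda_j/j)(\|z_j\|+Y_j)$. Induction gives, for $k'\leqslant k$,
\begin{equation}\label{eq:gronwall}
  \|z_k\|\leqslant\exp\Big(C\sum_{k'\leqslant j<k}\frac{\Lambda_j}j\Big)
  \Big(\|z_{k'}\|+C\sum_{k'\leqslant j<k}\frac{\Lambda_jY_j}j\Big).
\end{equation}

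\emph{One block.} In this step the constants do not depend on $\eta$ or $\delta$. Suppose that
\begin{equation}\label{eq:cond}
  \text{block $i$ is regular},\qquad|\eta_i-\eta|\leqslant\eta^2,\qquad
  k_i\geqslant1/\eta,\qquad\|z_{k_i}\|\leqslant e^{i^2}.
\end{equation}
Write $z=(u,w)=z_{k_i}$ and $D_i=\sum_{j\in I_i}\Lambda_jY_j/j$. For $j\in I_i$, \eqref{eq:gronwall} and \eqref{eq:R1} give $\|z_j\|\leqslant C(\|z\|+D_i)$. Summing the increments then gives $\|z_j-z\|\leqslant C(\eta\|z\|+D_i)$. By \eqref{eq:rec},
\begin{align*}
  z_{k_{i+1}}-z-\eta\bar\Phi(z)
  ={}&\sum_{j\in I_i}\frac{\Phi(z_j,\xi_j)-\Phi(z,\xi_j)}j
  +\sum_{j\in I_i}\frac{\Phi(z,\xi_j)-\bar\Phi(z)}j\\
  &+(\eta_i-\eta)\bar\Phi(z)+\sum_{j\in I_i}R_j .
\end{align*}
The first term has norm at most $C\eta(\eta\|z\|+D_i)$. The second has norm at most $sr\eta^2\|z\|$ by \eqref{eq:R2} if $\|u\|\geqslant e^{-i^2}$, and at most $Ce^{-i^2}$ by \eqref{eq:R1} otherwise. The third has norm at most $C\eta^2\|z\|$. The fourth has norm at most $C(\eta^2\|z\|+D_i)$, because $1/j\leqslant\eta$ on $I_i$. Lemma~\ref{lem:lyap} now yields
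\begin{equation}\label{eq:block}
  U(z_{k_{i+1}})\leqslant\Big(1-\frac{\lambda\eta}2+C\eta^2\Big)U(z_{k_i})+C\big(D_i+e^{-i^2}\big).
\end{equation}
Since $b<\lambda/2$, we can fix $\eta$ so small that the factor in front of $U(z_{k_i})$ is at most $e^{-b\eta}$.

\emph{All blocks.} By Lemma~\ref{lem:regular} there is a deterministic $i_0$ such that, with probability at least $1-\delta/2$, all blocks $i\geqslant i_0$ are regular. Pairwise independence gives $\E\|y_j\|^2\leqslant M/j$. By the Cauchy--Schwarz inequality, the variable
\begin{equation*}
  B=\sum_{j<k_{i_0}}\frac{\Lambda_j}j+\sum_{j\geqslant1}\frac{\Lambda_jY_j}{j^2}
\end{equation*}
has bounded mean. So $B\leqslant C$ with probability at least $1-\delta/2$. On the intersection of the two events, \eqref{eq:gronwall} with $k'=1$ gives $\|z_k\|\leqslant Ce^{Ci}$ for all $i$ and $k\leqslant k_i$. Hence \eqref{eq:cond} holds for all $i\geqslant i_1$, where $i_1$ is deterministic. Iterating \eqref{eq:block} gives
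\begin{equation*}
  \|z_{k_i}\|\leqslant Ce^{-bi\eta}\Big(1+\sum_{i_1\leqslant n<i}e^{bn\eta}D_n\Big),
  \qquad i\geqslant i_1 .
\end{equation*}
We have $e^{n\eta}\leqslant j\leqslant e^{(n+1)\eta}$ for $j\in I_n$. Using \eqref{eq:gronwall} with $k'=k_i$ for $k\in I_i$, we obtain
$\|z_k\|\leqslant Ck^{-b}(1+\sum_{j<k}j^{b-1}\Lambda_jY_j)$ for all $k\geqslant k_{i_1}$. For smaller $k$ this follows from $\|z_k\|\leqslant Ce^{Ci_1}$. Finally, $x_k=u_k-sr\,y_k$.
\end{proof}

For Algorithm~\ref{alg:2} the corresponding step is an expected decrease over one stage.

\begin{lemma}\label{lem:stage}
Under Assumption~\ref{A3}, the gaps $\Delta_i=F(X_i)-F_*$ of Algorithm~\ref{alg:2} satisfy
\begin{equation*}
  \E[\Delta_{i+1}\mid X_i]\leqslant\Big(1-\frac l{2L}+\frac C{N_i}\Big)\Delta_i+C\tau_m(N_i)^2,
\end{equation*}
where $C$ depends only on $m,l,L$.
\end{lemma}
\begin{proof}
Condition on $X_i=X$, and write $N=N_i$, $\tau=\tau_m(N)$ and $\Gamma=\|\nabla F(X)\|$. The $\nu$th average of the stage is $v_\nu=\nabla F(X)+E_\nu+E'_\nu$. Here $E_\nu$ is the weighted average of the vectors $g(x_*,\xi_j)$, and $E'_\nu$ is that of the centered vectors $g(X,\xi_j)-g(x_*,\xi_j)-\nabla F(X)$. We have $\sum_j\varphi_m(j/N)\geqslant cN$ for all $N\geqslant2$. Lemma~\ref{lem:window}, pairwise independence and \eqref{eq:basic} therefore give
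\begin{equation}\label{eq:EE}
  \Prob\big(\|E_\nu\|>\rho\tau\big)\leqslant C\rho^{-1/m},\qquad
  \E\|E'_\nu\|^2\leqslant\frac{CL^2\|X-x_*\|^2}N\leqslant\frac{C\Gamma^2}N .
\end{equation}
The $2m+1$ vectors $E_\nu$ are independent, so $\Prob(\min_\nu\|E_\nu\|>\rho\tau)\leqslant C\rho^{-2-1/m}$. Integrating this tail gives $\E\min_\nu\|E_\nu\|^2\leqslant C\tau^2$. Thus
\begin{equation*}
  \mu\leqslant\Gamma+Z,\qquad\text{where}\quad
  Z=\min_\nu\|E_\nu\|+\sum_\nu\|E'_\nu\|\quad\text{and}\quad
  \E Z^2\leqslant C\tau^2+\frac{C\Gamma^2}N .
\end{equation*}

Write $X_{i+1}=X-\tilde v/L$, so that $\tilde v$ is $v_{2m+1}$ shortened to length $\mu$. We claim that
\begin{equation}\label{eq:claim}
  \E\|\tilde v-\nabla F(X)\|^2\leqslant\Big(\frac12+\frac CN\Big)\Gamma^2+C\tau^2 .
\end{equation}
If $\Gamma=0$, this follows from $\mu\leqslant Z$. Otherwise, let $\mathcal G$ be the event that $\|v_\nu-\nabla F(X)\|\leqslant\Gamma/6$ for all $\nu$. By \eqref{eq:EE}, $\Prob(\mathcal G^c)\leqslant C(\tau/\Gamma)^{1/m}+C/N$. On $\mathcal G$ we have $\|\tilde v-v_{2m+1}\|=\|v_{2m+1}\|-\mu\leqslant\Gamma/3$, and so $\|\tilde v-\nabla F(X)\|\leqslant\Gamma/2$. On $\mathcal G^c$ we use $\|\tilde v-\nabla F(X)\|^2\leqslant(2\Gamma+Z)^2\leqslant8\Gamma^2+2Z^2$. Hence
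\begin{equation*}
  \E\|\tilde v-\nabla F(X)\|^2\leqslant
  \frac{\Gamma^2}4+C\Gamma^{2-1/m}\tau^{1/m}+\frac{C\Gamma^2}N+C\tau^2 .
\end{equation*}
Young's inequality bounds the second term by $\Gamma^2/4+C\tau^2$, which proves \eqref{eq:claim}.

Since $\nabla F$ is $L$-Lipschitz,
\begin{equation*}
  F(X_{i+1})-F(X)\leqslant-\frac{\nabla F(X)\tr\tilde v}L+\frac{\|\tilde v\|^2}{2L}
  =\frac{\|\tilde v-\nabla F(X)\|^2-\Gamma^2}{2L}.
\end{equation*}
Take expectations, and apply \eqref{eq:claim} and $2l\Delta_i\leqslant\Gamma^2\leqslant2L\Delta_i$.
\end{proof}

\subsection{Convergence}

We use the strong law of \citet{E81}: averages of pairwise independent, identically distributed, integrable variables converge almost surely to the common mean. Splitting the sum into dyadic ranges, it implies that almost surely
\begin{equation}\label{eq:slln}
  \sum_{j\leqslant k}j^{t-1}\Lambda_j=\bigO(k^t)\qquad\text{for every }t>0 .
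\end{equation}
A rate $\bigO(a_k)$ \emph{in probability} means that the variables $(F(x_k)-F_*)/a_k$ are tight. A rate $o(a_k)$ in probability means that they tend to zero in probability.

\begin{theorem}\label{thm:main1}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and run Algorithm~\ref{alg:1} with $p>5$ and the stepsizes \eqref{eq:step} with $s>4/l$. For every $\delta\in(0,1)$ there is a constant $C$ such that
\begin{equation}\label{eq:main1}
  \Prob\big(F(x_k)-F_*\leqslant C\tau_2(k)^2\big)\geqslant1-\delta\qquad\text{for every }k\geqslant1 .
\end{equation}
It depends only on $\delta,d,l,L,p,s,\sigma$ and on upper bounds for $M$ and $\|x_1-x_*\|$. Moreover, $F(x_k)-F_*$ is
\begin{enumerate}
\item[(i)] $o(1/k)$ in probability, with no further condition;
\item[(ii)] $\bigO(1/k^{2a})$ in probability, if $c_i=\bigO(i^{-a})$ with $1/2<a<2$;
\item[(iii)] $\bigO(1/k^4)$ almost surely, if $\sum_i\sqrt{c_i}<\infty$.
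\end{enumerate}
\end{theorem}
\begin{proof}
Since $\lambda>4$, we can fix $b\in(2,\lambda/2)$. Apply Lemma~\ref{lem:window} with $m=2$ and $\varphi(t)=t^p(1-t)$, so that $S_j=y_j$. The sequence $Q_j$ is nonincreasing, and $Q_j\leqslant(k/j)^4Q_k$ for $j\leqslant k$. Also $\E[\Lambda_j^2\mid\theta]\leqslant(1+L)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:win1},
\begin{equation*}
  \E\Big[\|y_k\|+k^{-b}\sum_{j<k}j^{b-1}\Lambda_jY_j\;\Big|\;\theta\Big]
  \leqslant C\sqrt{Q_k}\Big(1+k^{2-b}\sum_{j<k}j^{b-3}\Big)\leqslant C\sqrt{Q_k}.
\end{equation*}
With suitable constants, each of the following events has probability at least $1-\delta/3$. First, the variable inside this expectation is at most $C\sqrt{Q_k}$, by Markov's inequality given $\theta$. Second, $\sqrt{Q_k}\leqslant C\tau_2(k)$, by \eqref{eq:win2}. Third, \eqref{eq:compare} holds. On their intersection, $\|x_k\|\leqslant C(\tau_2(k)+k^{-b})\leqslant C\tau_2(k)$. Together with \eqref{eq:basic}, this proves \eqref{eq:main1}. Parts (i) and (ii) follow from Lemma~\ref{lem:tau}.

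In case (iii), $h$ agrees almost everywhere with its absolutely convergent Fourier series. Almost surely it does so at all the points $\omega+j\theta$, and then \eqref{eq:win1} gives
\begin{equation*}
  \|y_k\|\leqslant\frac{CZ}{k^2}\quad\text{for all }k,\qquad
  Z=\sum_{n\neq0}\frac{\|\hat h(n)\|}{\langle n\tr\theta\rangle^2}.
\end{equation*}
The variable $Z$ is finite almost surely, because
\begin{equation*}
  \Prob(Z>t)\leqslant\E\min(1,Z/t)
  \leqslant\sum_i2\int_0^\infty\min\Big(1,\frac{c_i}{tu^2}\Big)\ud u
  =\frac4{\sqrt t}\sum_i\sqrt{c_i}.
\end{equation*}
Now \eqref{eq:compare} and \eqref{eq:slln}, the latter with $t=b-2$, give $\|x_k\|=\bigO(k^{-2})$ with probability at least $1-\delta$. Since $\delta$ is arbitrary, (iii) follows.
\end{proof}

The safeguard turns this into a bound in expectation, of any order.

\begin{theorem}\label{thm:main2}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and run Algorithm~\ref{alg:2} with any integer $m\geqslant2$ and the batch sizes \eqref{eq:batch}. Then
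\begin{equation*}
  \E F(x_k)-F_*\leqslant C\tau_m(k)^2\qquad\text{for every }k\geqslant1,
\end{equation*}
where $C$ depends only on $m,l,L$ and an upper bound for $F(X_0)-F_*$. In particular, $\E F(x_k)-F_*=o(1/k)$ on every problem. If $c_i\leqslant Ai^{-a}$ for all $i$, with $1/2<a<m$, then
\begin{equation*}
  \E F(x_k)-F_*\leqslant\frac{C'(1+A)^2}{k^{2a}},
\end{equation*}
where $C'$ depends also on $a$, but not on $d$, $q$ or the frequencies of the noise.
\end{theorem}
\begin{proof}
Put $t_i=\tau_m(\gamma^i)$ and $b_i=\E\Delta_i/t_i^2$. Lemma~\ref{lem:tau}(a) gives $\tau_m(N_i)\leqslant t_i\leqslant\gamma^mt_{i+1}$. By \eqref{eq:batch}, $\gamma^{2m}(1-\frac l{2L})\leqslant e^{-l/(4L)}$. So Lemma~\ref{lem:stage} gives
\begin{equation*}
  b_{i+1}\leqslant\big(e^{-l/(4L)}+C\gamma^{-i}\big)b_i+C,\qquad b_0\leqslant\Delta_0 .
\end{equation*}
The factor is at most $e^{-l/(8L)}$ from some index on, and this index depends only on $m,l,L$. Hence $\sup_ib_i\leqslant C$. For a given $k$, the index $i$ with $x_k=X_i$ is deterministic and satisfies $k<(2m+1)\sum_{n\leqslant i}N_n\leqslant C\gamma^i$. Lemma~\ref{lem:tau}(a) then gives $t_i\leqslant C\tau_m(k)$, which proves the first bound. The other claims follow from Lemma~\ref{lem:tau}(b) and (c).
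\end{proof}

\subsection{Sharpness}

We first consider the problems with $d=q=1$, $\xi=t$ uniform on $\T$, and
\begin{equation}\label{eq:test}
  f(x,t)=\frac{x^2}2-xH(t),\qquad g(x,t)=x-H(t),\qquad H\in C^\infty(\T).
\end{equation}
They satisfy Assumptions~\ref{A1}--\ref{A3} with $l=L=1$. Here $x_*=\int H$ and $F(x)-F_*=(x-x_*)^2/2$. The next theorem shows that the exponent $2a$ in Theorems~\ref{thm:main1} and~\ref{thm:main2} cannot be improved with any amount of storage.

\begin{theorem}\label{thm:lower}
For each $a>1/2$ there is $c>0$ with the following property. Let a randomized algorithm evaluate $f$ and $g$ at $k$ adaptively chosen pairs $(x,t)$ and return $\hat x$. Then some problem \eqref{eq:test} with $|x_*|\leqslant1$ and $c_i\leqslant i^{-a}$ for all $i$ satisfies
\begin{equation*}
  \Prob\big(F(\hat x)-F_*\geqslant ck^{-2a}\big)\geqslant\tfrac12 .
\end{equation*}
\end{theorem}
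\begin{proof}
Let $K=2k$ and $\beta=a-\frac12$. Fix a smooth $\chi$ with compact support in $(0,1)$ and $\int\chi=1$. For signs $\zeta_j=\pm1$ and $0<\eta\leqslant1$, put
\begin{equation*}
  H(t)=\eta K^{-\beta}\sum_{j=0}^{K-1}\zeta_j\chi(Kt-j)\quad(0\leqslant t<1),
  \qquad\text{so that}\quad x_*=\eta K^{-\beta-1}\sum_j\zeta_j .
\end{equation*}
Then $\hat H(n)=\eta K^{-\beta-1}\hat\chi(n/K)D(n)$, where $D(n)=\sum_j\zeta_j\ee(-nj/K)$ has period $K$ and $\sum_{n=0}^{K-1}|D(n)|^2=K^2$. Summing over residue classes gives
\begin{equation*}
  \sum_n|n|^{2\beta}|\hat H(n)|^2
  \leqslant\eta^2\sup_{0\leqslant u\leqslant1}\sum_{n\in\Z}|u+n|^{2\beta}|\hat\chi(u+n)|^2
  \leqslant C\eta^2 .
\end{equation*}
By \eqref{eq:sobolev}, we can fix $\eta$, independently of $k$ and the signs, so that $c_i\leqslant i^{-a}$.

Now choose the signs independently and uniformly. Each evaluation reveals at most one sign. Given the revealed signs and the randomness of the algorithm, at least $k$ signs remain independent and uniform. Their sum lies on a lattice of spacing $2$, and each value has probability at most $\min(\frac12,k^{-1/2})$. An open interval of length $\sqrt k/2$ contains at most $\lceil\sqrt k/4\rceil$ such values, so it has probability at most $\frac12$. Thus $|\hat x-x_*|\geqslant\eta K^{-\beta-1}\sqrt k/4=ck^{-a}$ with probability at least $\frac12$. The same then holds for some fixed choice of signs.
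\end{proof}

Call a method \emph{linear} if on the problems \eqref{eq:test} it returns $\hat x=\sum_{j=1}^ka_jH(t_j)$, where the joint law of the real weights $a_j$ and the points $t_j$ does not depend on $H$. When started at $0$ with prescribed parameters, SG, momentum methods, iterate averaging and growing-batch methods are all linear. This is so for any Monte Carlo, quasi-Monte Carlo or randomized quasi-Monte Carlo points.

\begin{theorem}\label{thm:linear}
Consider the problems \eqref{eq:test} with $H(t)=1+\cos(2\pi nt+\vartheta)$, where $n\geqslant1$ and $\vartheta\in[0,2\pi]$. Every linear method satisfies
\begin{equation*}
  \sup_{n,\vartheta}\big(\E F(\hat x)-F_*\big)\geqslant\frac1{4k+2}.
\end{equation*}
For Algorithm~\ref{alg:2} started at $0$, the same supremum is $\bigO(k^{-2m})$.
\end{theorem}
\begin{proof}
Merge equal points $t_j$, and let $S=\sum_ja_j$. The average of $(\hat x-1)^2$ over $\vartheta$ is $(S-1)^2+\frac12|\sum_ja_j\ee(nt_j)|^2$. As $K\to\infty$, its average over $1\leqslant n\leqslant K$ tends to
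\begin{equation*}
  (S-1)^2+\frac12\sum_ja_j^2\geqslant(S-1)^2+\frac{S^2}{2k}\geqslant\frac1{2k+1}.
\end{equation*}
Fatou's lemma gives the lower bound. All these problems have $c_1=c_2=\frac12$ and $c_i=0$ for $i>2$. The upper bound therefore follows from Theorem~\ref{thm:main2} and Lemma~\ref{lem:tau}(d) with $a=m$.
\end{proof}

Algorithm~\ref{alg:1} is linear, so \eqref{eq:main1} cannot be replaced by a bound in expectation. We now return to general problems, again with $x_*=0$. The next theorem shows that joint independence prevents acceleration, that the order four in Theorem~\ref{thm:main1}(iii) is exact, and that the averaging is needed to reach it.

\begin{theorem}\label{thm:limits}
Let $M>0$, let the samples be pairwise independent with law $P$, and use the stepsizes \eqref{eq:step}. Then almost surely:
\begin{enumerate}
\item[(i)] $\limsup_kk\,(F(x_k)-F_*)>0$ for \eqref{eq:GA}, if the samples are jointly independent;
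\item[(ii)] $\limsup_kk^4(F(x_k)-F_*)>0$ for \eqref{eq:GA}, if $p>1$;
\item[(iii)] $\limsup_kk^2(F(x_k)-F_*)>0$ for the SG iteration \eqref{eq:SG}.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $B_0=0$ and $B_j=W_j/\alpha_j$. Then $B_j\leqslant Cj^{r+1}$ and $0\leqslant B_j-B_{j-1}\leqslant Cj^r$. By \eqref{eq:GA}, $\sum_{j\leqslant i}j^p\eps_j=B_i(x_i-x_{i+1})-\sum_{j\leqslant i}j^pG(x_j,\xi_j)$. Summing over $i<k$ and using \eqref{eq:ydiff}, we get
\begin{equation*}
  k^{r+1}y_k=-B_{k-1}x_k+\sum_{j<k}(B_j-B_{j-1})x_j-\sum_{j<k}(k-j)j^pG(x_j,\xi_j).
\end{equation*}
Consequently,
\begin{equation}\label{eq:converse}
  \|y_k\|\leqslant C\|x_k\|+\frac C{k^r}\sum_{j<k}j^p\Lambda_j\|x_j\| .
\end{equation}
By \eqref{eq:slln}, outside a null set, $x_k=o(k^{-a})$ implies $y_k=o(k^{-a})$ whenever $a<r$.

For (i), take $a=\frac12$. By the Lindeberg central limit theorem, $\sqrt k\,y_k$ converges in law to a centered Gaussian vector with covariance $\E[\eps_1\eps_1\tr]\int_0^1t^{2p}(1-t)^2\ud t\neq0$. This law has no atom at $0$, so $\sqrt k\,y_k\to0$ has probability zero.

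For (ii), take $a=2$. If $y_k=o(k^{-2})$, then $k^{r+1}y_k=o(k^p)$. By \eqref{eq:ydiff}, the second difference of this sequence is $k^p\eps_k$, so $\eps_k\to0$. This has probability zero, because $k^{-1}\sum_{j\leqslant k}\|\eps_j\|\to\E\|\eps_1\|>0$ almost surely.

For (iii), suppose that $x_k=o(1/k)$. Then \eqref{eq:SG} gives $\|\eps_k\|\leqslant\|x_{k+1}-x_k\|/\alpha_k+\Lambda_k\|x_k\|=o(\Lambda_k)$. With \eqref{eq:slln}, this contradicts the same strong law.
\end{proof}

Finally, we give the counterexample announced in the introduction. The variance dominant condition of \citet{XL20} requires $\|\E[x_j-x_i]\|^2=\bigO(j^{-\kappa}\mathbb V[x_j-x_i])$ for $j\leqslant i$ and some $\kappa>0$, where $\mathbb V$ is the variance. Their argument also assumes bounded iterates and the preliminary rate $\bigO(1/k)$.

\begin{proposition}\label{prop:false}
Let $f(x,\xi)=(x-\xi)^2/2$ and $g(x,\xi)=x-\xi$, with independent uniform signs $\xi_k=\pm1$. Run \eqref{eq:GA} with $x_1=0$, $p=20$, $s>4$ and any $\sigma>0$. Then the iterates are bounded by a deterministic constant, $\E F(x_k)-F_*=\bigO(1/k)$, and the variance dominant condition holds for every $\kappa$. Nevertheless, for some $c>0$ and infinitely many $k$,
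\begin{equation*}
  \Prob\big(F(x_k)-F_*\geqslant c/k\big)\geqslant\tfrac1{12}.
\end{equation*}
So the rate $\bigO(1/k^2)$ holds neither in expectation nor in probability.
\end{proposition}
\begin{proof}
Each $x_k$ is a linear combination of the signs with deterministic coefficients. Hence $\E[x_j-x_i]=0$, and variance dominance holds. In this example $G(u,\xi)=\nabla F(u)=u$, $\Lambda_j=2$ and $Y_j\leqslant2$. So both events in the proof of Theorem~\ref{thm:compare} can be taken to be certain, and \eqref{eq:compare} holds surely with $b=1$. This bounds the iterates. With $\E y_j^2\leqslant1/j$ and Minkowski's inequality, it also gives $\E x_k^2=\bigO(1/k)$.

If $k\E x_k^2\to0$, then \eqref{eq:converse} and Minkowski's inequality would give $k\E y_k^2\to0$. But $k\E y_k^2\to\int_0^1t^{2p}(1-t)^2\ud t>0$. Hence $\E x_k^2\geqslant c/k$ for infinitely many $k$. A linear combination of independent signs satisfies $\E x_k^4\leqslant3(\E x_k^2)^2$. The Paley--Zygmund inequality then gives $\Prob(x_k^2\geqslant\frac12\E x_k^2)\geqslant\frac1{12}$.
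\end{proof}

\section{Conclusions}\label{s:concl}

With independent samples and nonzero noise at the minimizer, gradient averaging does not improve the order $1/k$. With Weyl samples it improves that order on every problem satisfying our assumptions, and the gain is controlled by the ordered Fourier coefficients of the noise. The iteration of Xu and Luo attains the optimal order in probability up to its exact limit $1/k^4$. A scalar safeguard gives every optimal order in expectation with the same two vectors. Our optimality statements concern the dependence on $k$; we have not optimized the dependence of the constants on $L/l$.

\end{document}
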